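# Shortest covering paths, optimal transport and the large sample behavior of distribution-free tests of spherical symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Banerjee and Ghosh (2024) pair each observation with a randomly rotated copy, find the cheapest path through one member of every pair, and test spherical symmetry by counting the original observations, or the runs, on this path. We show that, for every bounded cost, the expected cost per edge lies between the values of two capacity constrained optimal transport problems, up to an error that is free of the dimension and of the distribution.

For their inner product cost and the exact shortest path, this has unexpected consequences. In every dimension $d\ge2$, the power of the sign test against $N(0,\mathrm{diag}(\lambda,1,\dots,1))$ tends to zero as $n\to\infty$ if $\lambda$ is large. When $\lambda$ is proportional to $d$ and $n,d\to\infty$, the test is consistent if $\log n\le\beta_1d$, while its power tends to zero if $\log n\ge\beta_2d$, for two positive constants $\beta_1,\beta_2$.

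We also settle their question on the efficiency of the runs test. For any cost and any path algorithm that ignores the labels, it has only trivial limiting power against square integrable contamination of order $o(n^{-1/4})$. So its Pitman efficiency is zero. The sign test has Pitman efficiency at most $1/3$. A cost that is not rotation invariant shows that both bounds are sharp. In fixed dimension, it also makes the runs test consistent against every non-spherical distribution with no atom at the origin.

## 1. Introduction

A distribution $P$ on $\mathbb R^d$ ($d\ge2$) is spherically symmetric if no orthogonal transformation changes it. Equivalently, $X\sim P$ has the same law as its *variant* $X'=\|X\|U$, where $U$ is uniform on the unit sphere and independent of $X$. Consistent tests of this hypothesis in fixed dimension include those of Baringhaus (1991), Koltchinskii and Li (1998) and Henze et al. (2014). Huang and Sen (2023) obtained distribution-free tests by transporting the data to a reference grid. Feng (2026) surveys high dimensional procedures that assume elliptic symmetry.

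Banerjee and Ghosh (2024), henceforth BG, took a different route, building on Biswas et al. (2015). They add a variant to each observation and find the cheapest path that visits exactly one member of each pair. Under the null hypothesis, the labels of the visited points are fair coin tosses. So the univariate sign and runs tests apply exactly, in any dimension. BG proved consistency against spiked alternatives when $d\to\infty$ with $n$ fixed. They argued that this persists when $n$ and $d$ grow at arbitrary rates. For fixed $d$, they stated that both tests are consistent and that the sign test is Pitman efficient, and they left the efficiency of the runs test open. Positive efficiency would be notable, since most distribution-free tests based on geometric graphs lack it (Mood, 1954; Bhattacharya, 2019).

The available theory of graph-based tests (Friedman and Rafsky, 1979; Henze and Penrose, 1999; Bhattacharya, 2020) does not cover these questions. Here the vertex set is itself optimized, and the cost is not a distance. Characterizations through interpoint distances (Maa et al., 1996; Betken et al., 2025) do not cover them either. They concern independent points, whereas neighbors on a shortest path are strongly dependent. In this article, we describe that dependence through optimal transport. Our contributions are as follows.

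- In Section 2, we approximate the cost of the shortest covering path by transport problems with a capacity constraint. The bound is non-asymptotic and holds for all distributions, dimensions and bounded costs (Theorem 2.1). For fixed $d$ and a continuous cost, it leads to a Kantorovich problem (Theorem 2.2).

- In Section 3, we study the exact path for the inner product cost of BG. In every dimension, the sign test has limiting power zero against some normal distributions (Theorem 3.1), and the runs test is inconsistent against some centrally symmetric alternatives (Theorem 3.2). In the spiked normal example of BG, the limiting proportion of original observations on the path is $1$ if $(\log n)/d\to0$ and $0$ if $(\log n)/d\to\infty$ (Theorem 3.3). For standardized i.i.d. non-normal coordinates with a density, it is $1$ when $(\log n)/d$ has a finite positive limit (Theorem 3.4).

- In Section 4, we treat all path algorithms that ignore the labels, including the heuristic used by BG in practice. Against square integrable contamination, the runs test has Pitman efficiency zero and the sign test has efficiency at most $1/3$. For the inner product cost, the local power has no linear term (Theorem 4.1).

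- In Section 5, we consider costs that are not rotation invariant, in fixed dimension. For the second cost of BG and distributions with densities, we find the limit of the sign statistic and its exact Pitman efficiency (Theorem 5.1). We also give a cost whose runs test is consistent against all alternatives with no atom at the origin and attains the rate $n^{-1/4}$ (Theorem 5.2).

Section 6 discusses what remains open. All proofs are in the Appendix.

## 2. The shortest covering path as a transport plan

### 2.1 String signs

Let $X_1,\dots,X_n$ ($n\ge3$) be i.i.d. with law $P$, where $P(\{0\})=0$. Let $X_i'$ be the variant of $X_i$, and let $\Lambda$ be the law of the pair $W_i=(X_i,X_i')$. A *labeled pair* is a triple $\omega=(x,x',s)$ with $s\in\{0,1\}$. Its selected point $y(\omega)$ is $x$ if $s=1$ and $x'$ if $s=0$. The other point is denoted by $y'(\omega)$. We write $x^{(j)}$ for the $j$th coordinate of $x$, and $\sigma_r$ for the uniform law on the sphere of radius $r$.

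A *cost* is a bounded symmetric Borel function $c$ on $\mathbb R^d\times\mathbb R^d$. After an affine change, we may assume that $0\le c\le1$. BG use
$$\theta(x,y)=\exp\{-(x^\top y/d)^2\}\qquad\text{and}\qquad\tilde\theta(x,y)=\exp\Big\{-\frac1d\sum_j(x^{(j)}y^{(j)})^2\Big\}.$$
The shortest covering path is a minimizer $(S,\pi)$ in
$$L_n=\min_{s\in\{0,1\}^n}\ \min_{\pi}\ \sum_{i=1}^{n-1}c\big(y(W_{\pi_i},s_{\pi_i}),\,y(W_{\pi_{i+1}},s_{\pi_{i+1}})\big),$$
where $\pi$ runs over permutations. In case of ties, we draw $S$ uniformly among the optimal vectors and take the lexicographically first optimal order of the selected points.

Put $\omega_i=(W_{\pi_i},S_{\pi_i})$, $Y_i=y(\omega_i)$, $Y_i'=y'(\omega_i)$ and $e_i=2S_{\pi_i}-1$. The sign and runs statistics are $T_S=\sum_iS_i$ and $T_R=1+\sum_{i<n}I\{e_i\ne e_{i+1}\}$. Their standardized forms are
$$Z_S=\frac{2T_S-n}{\sqrt n}=\frac1{\sqrt n}\sum_ie_i,\qquad Z_R=\frac{n+1-2T_R}{\sqrt n}=\frac1{\sqrt n}\sum_{i<n}e_ie_{i+1}.$$
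As in BG, the tests reject for large values of $Z_S$ and $Z_R$. We fix a level $\alpha<1/2$. Both cut-offs tend to $z_\alpha=\Phi^{-1}(1-\alpha)$.

The same notation applies to any other covering path. We call a path *label-blind* if it is computed from the unordered pairs $\{X_i,X_i'\}$ and independent randomness. The shortest path and the greedy heuristic of BG are both label-blind. The following lemma uses a conditioning argument familiar from knockoff methods (Barber and Candès, 2015).

**Lemma 2.1.** Given the unordered pairs and a label-blind path, the signs $e_1,\dots,e_n$ are independent. They are fair if $P$ is spherical. If $P$ has a density $p$, the conditional mean of $e_i$ is $m_i=m(Y_i,Y_i')$, where
$$m(y,y')=\frac{p(y)-p(y')}{p(y)+p(y')}.$$

### 2.2 An approximation that holds in all dimensions

A *plan* is an exchangeable joint law $\Gamma$ of two labeled pairs $(x_1,x_1',s_1)$ and $(x_2,x_2',s_2)$ under which each $(x_j,x_j')$ has law $\Lambda$. The labels are unrestricted. With $y_1,y_2$ denoting the selected points, the cost of the plan is
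$$\mathcal C(\Gamma)=\int c(y_1,y_2)\,d\Gamma.$$
The plan has *capacity* $M$ if the joint law of its two unlabeled pairs is at most $M\,\Lambda\otimes\Lambda$. This type of constraint was studied by Korman and McCann (2015). Let $V(M)$ be the infimum of $\mathcal C$ over plans of capacity $M$, and let $V(\infty)$ be the infimum over all plans.

Close the shortest path by setting $\omega_{n+1}=\omega_1$, and define its edge measure
$$\Gamma_n=\frac1{2n}\sum_{i=1}^n\big(\delta_{(\omega_i,\omega_{i+1})}+\delta_{(\omega_{i+1},\omega_i)}\big).$$
This measure determines the quantities of interest:
$$\frac{T_S}n=\Gamma_n(s_1=1),\qquad\Big|\frac{T_R}n-\Gamma_n(s_1\ne s_2)\Big|\le\frac1n,\qquad0\le\mathcal C(\Gamma_n)-\frac{L_n}n\le\frac1n.\tag{2.1}$$

**Theorem 2.1.** For every $d$, $P$ and cost $0\le c\le1$, the measure $\bar\Gamma_n=E\,\Gamma_n$ is a plan of capacity $n$. For all $1\le M\le n$,
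$$V(n)\ \le\ \mathcal C(\bar\Gamma_n)\ \le\ V(M)+9(M/n)^{1/5}.$$
Also, $\Pr(|L_n-EL_n|\ge t)\le2\exp\{-t^2/(2n)\}$ for all $t>0$.

So the sample size acts as a budget for dependence. Two neighbors on the path can be coupled in any way whose likelihood ratio to independence is small compared to $n$.

### 2.3 The limit in a fixed dimension

We call a plan *optimal* if its cost is $V(\infty)$. A *potential* is a bounded Borel function $\varphi$ such that
$$\varphi(x)+\varphi(y)\le c(x,y)\ \text{ for all }x,y,\qquad2E\min\{\varphi(X),\varphi(X')\}=V(\infty).$$

**Theorem 2.2.** Let $d$ be fixed and $c$ be continuous. Let the $n$th sample come from $P_n$, where $P_n\to P$ weakly. Plans and potentials below refer to $P$.

(a) Almost surely, $L_n/n\to V(\infty)$, the sequence $\Gamma_n$ is tight, and all its weak limit points are optimal plans.

(b) A potential exists. For any potential $\varphi$, a plan is optimal if and only if, almost everywhere,
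$$c(y_1,y_2)=\varphi(y_1)+\varphi(y_2)\qquad\text{and}\qquad\varphi(y_1)\le\varphi(y_1').$$

## 3. Large sample behavior of the tests based on inner products

Throughout this section, the cost is $\theta$ and the path is the exact minimizer.

### 3.1 Behavior in the classical asymptotic regime

The sign test rests on the expectation that, under an alternative, original observations are cheaper to join than variants. For fixed $d$, they are never cheaper to first order. Put $A=\|X\|^2/d$, let $F$ be its distribution function, and write $A_j=\|y_j\|^2/d$.

**Lemma 3.1.** Let $P$ have a density. Then $V(\infty)$ is the minimum of $E\exp(-A_1A_2)$ over couplings of the law of $A$ with itself. It is attained by a plan that selects only variants. Under every optimal plan, almost surely, $y_1$ and $y_2$ are collinear and
$$0\le F(A_1)+F(A_2)-1\le2F(1)\qquad\text{on }\{A_1\ge1,\ A_2\ge1\}.$$

Thus, when most norms exceed $\sqrt d$, the path joins points of large norm to points of small norm on the same line. Variants can always be matched in this way, since their directions are uniform at every radius. Original observations can be matched only to the extent that their directions at different radii agree.

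**Theorem 3.1.** Let $P=N(0,\mathrm{diag}(\lambda,1,\dots,1))$, and let $n\to\infty$ with $d$ and $\lambda$ fixed.

(a) For every $d\ge2$, there is $\lambda_0(d)$ such that, for all $\lambda\ge\lambda_0(d)$, almost surely
$$\limsup T_S/n<1/2\qquad\text{and}\qquad\limsup T_R/n<1/2.$$
Hence the power of the sign test tends to $0$, and that of the runs test tends to $1$.

(b) For $\lambda=d$, almost surely $\limsup T_S/n\le\eta_d$, where the constants $\eta_d$ tend to $0$ as $d\to\infty$.

Part (b) concerns Example 3.3 of BG. For the same example, their Corollary 1 gives $T_S/n\to1$ when $d\to\infty$ with $n$ fixed. So the two iterated limits of $T_S/n$ are $0$ and $1$.

The failure is not confined to strong alternatives, nor to the sign test.

**Theorem 3.2.** Fix $d\ge2$.

(a) Let $P_0$ be spherical, with a density supported in $\{\|x\|^2\ge d\}$, and let $r_0$ be a median of its norm. Put $h(x)=\mathrm{sgn}(\|x\|-r_0)\,\mathrm{sgn}(x^{(1)}x^{(2)})$ and $dP=(1+\varepsilon h)\,dP_0$, where $0<\varepsilon\le1$. Then, almost surely,
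$$T_S/n\to\tfrac12-\tfrac14\varepsilon^2.$$

(b) There is $R=R(d)$ with the following property. Let $P=\frac14P_1+\frac34P_2$, where $P_1$ has any density supported in $\{1\le\|x\|\le2\}$, and $P_2$ is spherical with a density supported in $\{\|x\|\ge R\}$. Then the upper limit of the power of the runs test is at most $3/(3+2z_\alpha^2)$.

**Remark 1.** Both $\theta$ and $\tilde\theta$ are even in each argument. So no test based on them can detect a distribution, such as the standard skew-normal, that becomes spherical after multiplication by a random sign. The results above are of a different kind. Their alternatives are centrally symmetric, provided that $P_1$ is chosen so.

### 3.2 Behavior when the dimension and the sample size both grow

Suppose that $(\log n)/d\to\beta\in[0,\infty]$. A capacity of order $n$ then allows two uniform directions to be coupled with cosine up to
$$\kappa=(1-e^{-2\beta})^{1/2}.\tag{3.1}$$

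Consider $P=N(0,\mathrm{diag}(\lambda_d,1,\dots,1))$ with $\lambda_d/d\to\ell\in(0,\infty)$. Let $\xi=\sqrt\ell\,|Z|$, where $Z$ is standard normal. The limiting problem is to minimize $E\exp(-g_\kappa^2)$ over exchangeable laws of $(\xi_1,s_1),(\xi_2,s_2)$ with each $\xi_j$ distributed as $\xi$. Here
$$g_\kappa=\begin{cases}\xi_1\xi_2+\kappa,&s_1=s_2=1,\\ \kappa\{(1+\xi_1^2)(1+\xi_2^2)\}^{1/2},&s_1=s_2=0,\\ \kappa(1+\xi_j^2)^{1/2},&\text{only }s_j=0.\end{cases}\tag{3.2}$$
Let $\mathcal S(\kappa)$ be the set of values of $\Pr(s_1=1)$ at the minimizers.

**Theorem 3.3.** In this spiked normal model, let $n,d\to\infty$.

(a) If $(\log n)/d\to\beta\in[0,\infty]$, the distance from $T_S/n$ to $\mathcal S(\kappa)$ tends to $0$ in probability. Moreover, $\mathcal S(0)=\{1\}$ and $\mathcal S(1)=\{0\}$.

(b) For every $\eta\in(0,1/2)$, there are $0<\beta_1<\beta_2<\infty$, depending only on $\eta$ and $\ell$, such that
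$$\Pr(T_S/n>1-\eta)\to1\ \text{ if }\log n\le\beta_1d,\qquad\Pr(T_S/n<\eta)\to1\ \text{ if }\log n\ge\beta_2d.$$
The power of the sign test tends to $1$ in the first case and to $0$ in the second.

(c) At all rates, $T_R/n\to0$ in probability, and the runs test is consistent.

**Remark 2.** Lemma B.3 of BG approximates $E(T_S/n)$ by a quantity that does not depend on $n$. By Theorem 3.3, this cannot hold at arbitrary rates. The argument given there treats the neighbors of a point on the path as independent draws.

The reversal comes from the variation of the norm. In the next model, the norm concentrates, and the original observations win at every exponential rate.

**Theorem 3.4.** Let the coordinates of $X$ be i.i.d. with a fixed non-normal density having mean $0$ and variance $1$. If $n,d\to\infty$ and $(\log n)/d\to\beta\in(0,\infty)$, then $T_S/n\to1$ and $T_R/n\to0$ in probability.

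Here the capacity constraint becomes a bound on mutual information, as in the transport problems of Bai et al. (2023). The proof shows that, under such a bound, every non-normal law can be coupled with itself at a higher correlation than the normal law can.

## 4. Pitman efficiency of the sign and runs tests

Let $P_0$ be spherical with a density. As in BG, consider the contamination alternatives
$$P_n=(1-\varepsilon_n)P_0+\varepsilon_nQ,\qquad h=\frac{dQ}{dP_0}-1\in L^2(P_0),\tag{4.1}$$
where $Q$ is not spherical. Write $h=\bar h+h^\circ$, where $\bar h(x)=\int h\,d\sigma_{\|x\|}$. Let $E_0$ and $\|\cdot\|_2$ refer to $P_0$.

For $\varepsilon_n=\delta/\sqrt n$, the score test based on $\sum_ih^\circ(X_i)$ has limiting power $\Phi(\delta\|h^\circ\|_2-z_\alpha)$. We measure efficiency relative to this test. So a statistic with limit $N(\delta\mu,1)$, $\mu\ge0$, has efficiency $\mu^2/\|h^\circ\|_2^2$.

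**Theorem 4.1.** Consider any label-blind path.

(a) Let the $n$th sample have density $p_n$, in a dimension that may depend on $n$. Suppose that
$$\sqrt n\int(\sqrt{p_n}-\sqrt{p_{0n}})^2\to0$$
for some spherical densities $p_{0n}$. Then $Z_R\to N(0,1)$ in law, and the power of the runs test tends to $\alpha$. In particular, this holds under (4.1) whenever $\varepsilon_n=o(n^{-1/4})$.

(b) Under (4.1) with $\varepsilon_n=\delta/\sqrt n$, the upper limit of the power of the sign test is at most $\Phi(\delta\|h^\circ\|_2/\sqrt3-z_\alpha)$.

(c) Suppose that the law of $(e_1,\dots,e_n)$ given the $2n$ points is unchanged when all of them undergo a common orthogonal transformation. This holds for the exact and the greedy paths with cost $\theta$. Then, under (4.1) with $\varepsilon_n=\delta/\sqrt n$, every test based on $(e_1,\dots,e_n)$ satisfies
$$|\text{power}-\text{size}|\le\delta^2\|h\|_2^2\exp(\delta^2\|h\|_2^2/2).$$

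Part (a) answers the question of BG: the runs test has Pitman efficiency zero.

**Remark 3.** Part (c) rules out a limit $N(\delta\mu,1)$ with $\mu\ne0$ for any linear rank statistic based on $\theta$. Theorem B.1 of BG states such a limit with $\mu$ proportional to $p-1/2$. There, $p$ is the probability that $V\sim Q$ is cheaper to insert than its variant $V'$ between independent points $X_1,X_2\sim P_0$. The reflection that exchanges $V$ and $V'$ preserves $\theta$ and the law of $(X_1,X_2)$. So $p=1/2$ for every $Q$.

## 5. Further modifications of the tests

In this section, $d$ is fixed. We say that a potential *separates the pairs* if $\Pr\{\varphi(X)=\varphi(X')\}=0$. In that case, it determines almost all the signs.

**Theorem 5.1.** Let $c$ be continuous, and consider the exact path.

(a) If $c=\tilde\theta$ and $P$ has a density, every potential separates the pairs.

(b) Let $\varphi$ be a potential for $P$ that separates the pairs, and let $P_n\to P$ in total variation. Then, almost surely, $S_i=I\{\varphi(X_i)<\varphi(X_i')\}$ for all but $o(n)$ indices. In particular,
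$$T_S/n\to\Pr\{\varphi(X)<\varphi(X')\}.$$

(c) Let $\varphi$ be a potential for $P_0$ that separates the pairs, and put $t(x)=\sigma_{\|x\|}\{\varphi>\varphi(x)\}$. Under (4.1) with $\varepsilon_n=\delta/\sqrt n$,
$$Z_S\to N(\delta\mu,1)\ \text{ in law},\qquad\mu=E_0[h(X)\{2t(X)-1\}].$$
If $\mu>0$, the Pitman efficiency of the sign test is $\frac13\,\mathrm{Corr}^2(h^\circ(X),t(X))$, computed under $P_0$.

So the positive efficiency that BG sought does hold for their second cost, on an open half-space of directions $h$.

Now let $\psi$ be a bounded continuous function whose level sets are null on every sphere centered at the origin, for instance $\psi(x)=\arctan x^{(1)}$. Consider the cost
$$c(x,y)=\psi(x)+\psi(y)+\min\{1,\|x-y\|\}.\tag{5.1}$$
The resulting tests are exactly distribution-free by Lemma 2.1. Let $X^*$ be the member of $(X,X')$ with the smaller value of $\psi$, and let $X^{**}$ be the other. Put $e^*=1$ if $X^*=X$, and $e^*=-1$ otherwise.

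**Theorem 5.2.** For the cost (5.1), $\psi$ is a potential that separates the pairs. The exact path has the following properties.

(a) For every $P$ with no atom at the origin, almost surely
$$\frac{T_R}n\to\frac12-\frac12E\big[\{E(e^*\mid X^*)\}^2\big].$$
The limit is below $1/2$ if and only if $P$ is not spherical. So the runs test is consistent against all such alternatives.

(b) Under (4.1) with $h$ bounded and $\varepsilon_n=\delta n^{-1/4}$, we have $Z_R\to N(\delta^2\Delta,1)$ in law, where
$$\Delta=\tfrac14E_0\big[\{E_0(h(X^*)-h(X^{**})\mid X^*)\}^2\big]>0.$$

Part (b) shows that the rate in Theorem 4.1(a) is sharp. Taking $h=2t-1$ in Theorem 5.1(c) shows that the efficiency bound $1/3$ is also sharp.

## 6. Concluding remarks

The transport description shows which alternatives a covering path favors and why the answer can change with $n$. With the cost $\theta$, more data can turn a consistent sign test into one that almost never rejects. The runs test is immune to this in the spiked normal model, but it cannot detect contamination of order $n^{-1/2}$.

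Our results have two limitations. First, Sections 3 and 5 concern the exact shortest path, through which the tests are defined. We do not claim that the greedy heuristic shows the same reversal. Among the asymptotic results, only Theorem 4.1 covers it.

Second, for the cost $\theta$ in fixed dimension, there are usually many optimal plans, and lower order terms decide among them. So we do not obtain the limit of $T_S/n$ for every $P$. We also do not know whether the quadratic term allowed by Theorem 4.1(c) is present in the limit. In the spiked model, it would be interesting to know whether $\mathcal S(\kappa)$ is a single point that decreases with $\kappa$.

## Appendix A: Proofs

We use two standard facts about transport with a bounded continuous cost on a Polish space (Villani, 2009, Theorem 5.10). The dual problem has the same value and has bounded Borel maximizers. Also, exchanging the partners of two points in the support of an optimal coupling cannot lower their total cost.

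Almost sure laws of large numbers for bounded triangular arrays follow from Hoeffding's inequality and the Borel–Cantelli lemma. We use them without further comment.

### A.1 Proofs of the results stated in Section 2

**Proof of Lemma 2.1.** The pairs are independent. If $P$ is spherical, each pair is exchangeable. If $P$ has density $p$, then $\Lambda$ has density $p(x)$ with respect to the measure $\nu(dx,dx')=dx\,\sigma_{\|x\|}(dx')$, which is symmetric in $x$ and $x'$. So, given the unordered pair $\{y,y'\}$, the observation is $y$ with probability $p(y)/\{p(y)+p(y')\}$. A label-blind path carries no further information. ∎

**Proof of Theorem 2.1.** The first unlabeled marginal of $\Gamma_n$ is the empirical law of the $W_i$. Its unlabeled joint law is at most $(2n)^{-1}\sum_{i\ne j}\delta_{(W_i,W_j)}$. Taking expectations shows that $\bar\Gamma_n$ is a plan of capacity $n$, which gives the lower bound. Changing one pair changes $L_n$ by at most $2$, so the tail bound is the bounded differences inequality.

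For the upper bound, we patch matchings into a path, in the spirit of Karp (1979). Put $\eta=(M/n)^{1/5}$. We may assume that $\eta\le1/2$. Note that $n\ge\eta^{-5}$.

Let $\Gamma$ have capacity $M$, and let $\Lambda^*(dw,s)=q(s\mid w)\Lambda(dw)$ be its marginal. The set $B=\{q(s\mid w)\ge\eta\}$ has $\Lambda^*$-measure at least $1-\eta$. The restriction of $\Gamma$ to $B\times B$ has a symmetric density $g$ with respect to $\Lambda^*\otimes\Lambda^*$, and
$$g\le M/\eta^2,\qquad\int g(\omega,\cdot)\,d\Lambda^*\le1,\qquad\iint g\,d\Lambda^*d\Lambda^*\ge1-2\eta.$$

Label each $W_i$ independently according to $q(\cdot\mid W_i)$. This gives i.i.d. labeled pairs $\zeta_i$ with law $\Lambda^*$. Form $k=\lceil1/\eta\rceil$ groups of size $N=\lfloor n/k\rfloor$. Then $n\eta/4\le N\le n\eta$ and $k\le n\eta$.

For two consecutive groups, consider the $N\times N$ matrix with entries $g(\zeta_i,\zeta_j)/N$. Given $\zeta_i$, the $i$th row sum has mean at most $1$ and variance at most $M/(\eta^2N)\le4\eta^2$. So its expected excess over $1$ is at most $2\eta$. The same holds for the columns.

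Scale down the rows whose sums exceed $1$, and then do the same for the columns. The resulting doubly substochastic matrix has expected total mass at least $N(1-6\eta)$ and expected cost at most $N\mathcal C(\Gamma)$. Increase its entries until it is doubly stochastic. Since $c\le1$, Birkhoff's theorem gives a perfect matching of the two groups with expected cost at most $N\{\mathcal C(\Gamma)+6\eta\}$.

The $k-1$ matchings form $N$ disjoint chains. Joining these chains and the leftover points takes at most $N+k\le2n\eta$ further edges. Hence $EL_n\le n\{\mathcal C(\Gamma)+8\eta\}$. Now use (2.1) and $1/n\le\eta$. ∎

The notions of plan and capacity make sense for a law $\Lambda$ on any closed subset of a Euclidean space. We use the next lemma in this generality.

**Lemma A.1.** Let $\Lambda_n\to\Lambda$ weakly, and let $\Gamma$ be a plan for $\Lambda$. Let $\chi$ be a continuous function of two labeled elements with values in $[0,1]$. For each $\varepsilon\in(0,1/3)$, there is $M<\infty$ such that, for all large $n$, some plan $\Gamma'$ for $\Lambda_n$ has capacity $M$ and satisfies $\int\chi\,d\Gamma'\le\int\chi\,d\Gamma+4\varepsilon$.

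**Proof.** Choose a partition into $\Lambda$-continuity sets $D_0,\dots,D_k$ with $\Lambda(D_0)<\varepsilon$ and $\Lambda(D_j)>0$ for $j\ge1$. Choose it so that, for fixed labels, $\chi$ oscillates by less than $\varepsilon$ on each $D_i\times D_j$ with $i,j\ge1$. For such $i,j$ and labels $s,s'$, give the weight $(1-\varepsilon)\Gamma(D_i\times\{s\}\times D_j\times\{s'\})$ to
$$\Lambda_n(\cdot\mid D_i)\otimes\delta_s\otimes\Lambda_n(\cdot\mid D_j)\otimes\delta_{s'}.$$
For large $n$, the unlabeled marginal of this measure is at most $\Lambda_n$. The unused part $\varrho$ of $\Lambda_n$ has mass $|\varrho|\in[\varepsilon,3\varepsilon]$. Add $\varrho\otimes\varrho/|\varrho|$ with both labels equal to $0$. The result is a plan with the required integral. Its capacity is $\max_{j\ge1}\Lambda_n(D_j)^{-2}+1/\varepsilon$, which stays bounded. ∎

**Proof of Theorem 2.2.** (a) The laws of the pairs converge weakly to $\Lambda$. So Theorem 2.1 and Lemma A.1 give $\limsup L_n/n\le V(\infty)$ almost surely. The empirical law of the pairs converges weakly to $\Lambda$ almost surely. Hence $\Gamma_n$ is tight, and its limit points are plans. By (2.1) and the continuity of $c$, they are optimal and $L_n/n\to V(\infty)$.

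(b) For two pairs $w,v$, let $c^*(w,v)$ be the least of the four costs between their members. Attaching the best labels to a coupling and symmetrizing shows that $V(\infty)$ is the Kantorovich value of $c^*$ between $\Lambda$ and itself. Averaging the two dual maximizers gives a bounded function $u$ with
$$u(w)+u(v)\le c^*(w,v),\qquad2\int u\,d\Lambda=V(\infty).$$
Let $\varphi_0(x)$ be the supremum of $u(w)$ over all pairs $w$ that contain $x$. Then $\varphi_0(x)+\varphi_0(y)\le c(x,y)$. Put
$$\varphi_1(x)=\inf_y\{c(x,y)-\varphi_0(y)\},\qquad\varphi_2(x)=\inf_y\{c(x,y)-\varphi_1(y)\}.$$
Both functions are bounded, upper semicontinuous and at least $\varphi_0$, and $\varphi_1(x)+\varphi_2(y)\le c(x,y)$. So $\varphi=(\varphi_1+\varphi_2)/2$ satisfies $\varphi(x)+\varphi(y)\le c(x,y)$ and $\min\{\varphi(x),\varphi(x')\}\ge u(x,x')$.

For any bounded Borel $\varphi$ satisfying the first of these inequalities, and any plan,
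$$\mathcal C(\Gamma)\ge2\int\varphi(y_1)\,d\Gamma\ge2E\min\{\varphi(X),\varphi(X')\}.$$
Hence the function constructed above is a potential. For any potential, a plan is optimal exactly when both inequalities in this display are equalities. ∎

### A.2 Proofs of the results stated in Section 3

**Proof of Lemma 3.1.** We have $\theta(y_1,y_2)\ge\exp(-A_1A_2)$, with equality exactly for collinear points. Under any plan, each $A_j$ has the law of $A$.

Take an exchangeable coupling $(A_1,A_2)$ that minimizes $E\exp(-A_1A_2)$, and an independent uniform direction $U$. Put $x_j'=\sqrt{dA_j}\,U$ and $s_j=0$. Draw $x_j$, independently of $U$, from the conditional law of $X$ given $A=A_j$. This is a plan, and it attains the lower bound. So every optimal plan has collinear points and an optimal coupling of $A_1$ and $A_2$.

The mixed derivative of $e^{-ab}$ is $(ab-1)e^{-ab}$, which is positive for $ab>1$. By the exchange property, the support of that coupling cannot contain two points of $[1,\infty)^2$ with one strictly larger in both coordinates. So, if $(a,b)\in[1,\infty)^2$ is in the support,
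$$\Pr(A_1>a,A_2>b)=0,\qquad\Pr(A_1<a,A_2<b)\le2F(1).$$
Since $F$ is continuous, the second probability minus the first equals $F(a)+F(b)-1$. ∎

**Proof of Theorem 3.1.** By Theorem 2.2 and (2.1), it suffices to bound $\Gamma(s_1=1)$ and $\Gamma(s_1\ne s_2)$ uniformly over optimal plans. Let $Z,G$ be independent standard normal variables, and let $H$ be the distribution function of $|Z|$.

(a) Take optimal plans along any sequence $\lambda\to\infty$. Map each labeled pair to $(\tau,v,s)$, where
$$\tau=F(\|y\|^2/d)\in[0,1],\qquad v=\sqrt\lambda\,|y^{(2)}/y^{(1)}|\in[0,\infty].$$
Let $\Gamma$ be a weak limit point of the image measures. Since $F(1)\to0$, Lemma 3.1 gives $v_1=v_2$ and $\tau_1+\tau_2=1$ under $\Gamma$.

When computed at $X$, the vector $(\tau,v)$ converges in law to $(H(|Z|),|G/Z|)$. This limit has density
$$k_\tau(v)=\sqrt{2/\pi}\;z\,e^{-z^2v^2/2},\qquad z=H^{-1}(\tau).$$
When computed at $X'$, $v$ tends to $\infty$ in probability.

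On $\{s_1=1\}$, the law of the selected point is dominated by that of $X$. On $\{s_1=0\}$, it is dominated by that of $X'$. Domination passes to weak limits. So, under $\Gamma$, we have $s_j=1$ exactly when $v_j<\infty$, and hence $s_1=s_2$.

Moreover, on $\{s_1=1\}$, the vector $(\tau_1,v_1)$ has a density $g(\tau,v)\le k_\tau(v)$. Exchangeability gives $g(\tau,v)=g(1-\tau,v)$. Therefore
$$\Gamma(s_1=1)\le s_*:=2\int_0^{1/2}\!\!\int_0^\infty\min\{k_\tau(v),k_{1-\tau}(v)\}\,dv\,d\tau.$$
The inner integral is at most
$$\int_0^1k_\tau(v)\,dv+\int_1^\infty k_{1-\tau}(v)\,dv=2\tau.$$
The function $ze^{-z^2/2}$ is strictly increasing on $(0,1)$, and $H^{-1}(1/2)<1$. So $k_\tau(1)<k_{1-\tau}(1)$ for $\tau$ slightly below $1/2$, and the bound $2\tau$ is strict for these $\tau$. Hence $s_*<2\int_0^{1/2}2\tau\,d\tau=1/2$. As the sequence of plans was arbitrary, (a) follows.

(b) Take optimal plans along $\lambda=d\to\infty$, and now use $v=(y^{(1)})^2/\|y\|^2$. Since $A$ converges in law to $1+Z^2$, again $F(1)\to0$. So every limit point satisfies $v_1=v_2$ and $\tau_1+\tau_2=1$.

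At $X'$, $v$ tends to $0$. At $X$, $(\tau,v)$ converges in law to $(H(|Z|),Z^2/(1+Z^2))$. In this limit, $v$ is positive and is a strictly increasing function of $\tau$. By domination, $s_1=1$ forces $v_2=v_1>0$, then $s_2=1$, and then $\tau_1=\tau_2=1/2$. This event has probability zero. ∎

**Proof of Theorem 3.2.** (a) The norm has the same law under $P$ and $P_0$, and $F(1)=0$. By Lemma 3.1, every optimal plan joins collinear points whose norms lie on opposite sides of $r_0$. So $h(y_1)=-h(y_2)$, and exchangeability gives $\int h(y_1)\,d\Gamma=0$. As $h$ is continuous almost everywhere, Theorem 2.2 yields $n^{-1}\sum_ih(Y_i)\to0$.

Since $h=\pm1$ almost everywhere, we have $m(y,y')=\varepsilon\{h(y)-h(y')\}/2$. Also, $Eh(X)=\varepsilon$ and $Eh(X')=0$. Hence, almost surely,
$$\frac1n\sum_im_i=\frac\varepsilon{2n}\sum_i\{2h(Y_i)-h(X_i)-h(X_i')\}\to-\frac{\varepsilon^2}2.$$
By Lemma 2.1, $n^{-1}\sum_ie_i$ has the same limit.

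(b) Call a point *inner* or *outer* according to its mixture component. Choose $\gamma>0$ such that a slab $\{u:|u^\top v|<\gamma\}$, with $\|v\|=1$, has $\sigma_1$-measure below $1/40$. Then choose $R>2$ such that $2\exp\{-(\gamma R/d)^2\}<e^{-4}$.

Slabs form a Vapnik–Chervonenkis class. So, almost surely for large $n$, no slab contains the directions of more than $n/10$ outer points, counting both observations and variants. Also, at least $n/3$ edges of the path join two outer points.

Suppose that $Y_i$ and $Y_{i+1}$ are both inner. Their edge costs at least $e^{-16/d^2}\ge e^{-4}$. Since $n/3>2n/10$, there is an outer edge $(Y_j,Y_{j+1})$ such that both $(Y_i,Y_j)$ and $(Y_{i+1},Y_{j+1})$ have absolute cosine at least $\gamma$. Reversing the segment between the two old edges replaces them by these two new ones, whose total cost is below $e^{-4}$. This contradicts minimality.

So every edge has an outer end, at which $m_i=0$. By Lemma 2.1, $\sum_ie_ie_{i+1}$ has conditional mean $0$. Its conditional variance is
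$$n-1+2\sum_im_{i-1}m_{i+1}\le\{3/2+o(1)\}n.$$
The result follows from Cantelli's inequality. ∎

In the next two proofs, we use the usual estimate for spherical caps. For independent uniform directions in dimension $d$ or $d-1$,
$$d^{-1}\log\Pr(u_1^\top u_2\ge k)\to\tfrac12\log(1-k^2),\qquad0\le k<1.\tag{A.1}$$

**Proof of Theorem 3.3.** By passing to subsequences, we may assume throughout that $(\log n)/d\to\beta\in[0,\infty]$.

Write each point as $\pm\sqrt d\,(a,bu)$, where $a,b\ge0$ and $u$ is a unit vector in $\mathbb R^{d-1}$. Call $(a,b)$ its *type*. The two directions in a pair are independent and uniform, and they are independent of the signs and of the two types. The types of $(X,X')$ converge jointly in law to $(\xi,1)$ and $(0,\sqrt{1+\xi^2})$. We have
$$|y_1^\top y_2|/d=|a_1a_2+b_1b_2\,u_1^\top u_2|.$$
Define the continuous cost $\theta_k=\exp\{-(a_1a_2+kb_1b_2)_+^2\}$ on selected types. For the limiting law of the types, minimizing $\int\theta_\kappa\,d\Gamma$ is the problem (3.2). Let $v_\kappa$ be its value.

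*Upper bound.* Fix $k\in(-1,\kappa)$, and put $p_d=\Pr(u_1^\top u_2\ge k)$. Then $np_d\to\infty$. This follows from (A.1) if $k\ge0$, and from $p_d\ge1/2$ otherwise.

Apply Lemma A.1 to a minimizer $\Gamma$ of (3.2), with $\chi=\theta_k$. This gives plans of a fixed capacity $M$ for the actual laws of the types. Attach selected directions drawn from the uniform law conditioned on $u_1^\top u_2\ge k$. Draw the other two directions and the signs independently. Each selected direction remains uniform. So we get a plan for $\Lambda$ with capacity $M/p_d=o(n)$, under which $\theta\le\theta_k$.

By Theorem 2.1, $L_n/n\le\int\theta_k\,d\Gamma+4\varepsilon+o_P(1)$. Letting $\varepsilon\downarrow0$ and $k\uparrow\kappa$ gives $L_n/n\le v_\kappa+o_P(1)$.

*Lower bound.* If $\kappa=1$, we have $\theta\ge\theta_1$ on every edge. Otherwise, fix $k\in(\kappa,1)$. Since $\bar\Gamma_n$ has capacity $n$, (A.1) gives
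$$\bar\Gamma_n(|u_1^\top u_2|>k)\le8n\Pr(u_1^\top u_2\ge k)\to0.$$
So $\theta\ge\theta_k$ on all but $o_P(n)$ edges.

Pass to a subsequence along which these statements hold almost surely for all rational $k$, and along which the empirical law of the types converges. Then every limit point of the edge measure of the labeled types has $\theta_\kappa$-cost at most $v_\kappa$. So it minimizes (3.2). By (2.1), this proves the first assertion of (a).

*The minimizers.* A minimizer uses, almost everywhere, labels that maximize $g_\kappa$. Since $\xi_1,\xi_2>0$, unequal labels are strictly worse than $(0,0)$ when $\kappa>0$. When $\kappa=0$, the labels $(1,1)$ are strictly the best. This proves (c) and $\mathcal S(0)=\{1\}$.

For $\kappa=1$, the Cauchy–Schwarz inequality shows that $(0,0)$ is strictly the best unless $\xi_1=\xi_2$. The resulting cost is $\exp\{-(1+\xi_1^2)(1+\xi_2^2)\}$. As in Lemma 3.1, the quantile levels of $\xi_1$ and $\xi_2$ then add up to $1$. So $\xi_1\ne\xi_2$ almost surely, and $\mathcal S(1)=\{0\}$.

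Finally, the admissible laws form a weakly compact set, and the objective is jointly continuous in the law and in $\kappa$. So, as $\kappa\to0$ or $\kappa\to1$, limits of minimizers are minimizers. Thus $\inf\mathcal S(\kappa)\to1$ as $\kappa\to0$, and $\sup\mathcal S(\kappa)\to0$ as $\kappa\to1$. This proves (b). ∎

For a law $f$ on $\mathbb R$ and a coupling $\gamma$ of $f$ with itself, let $I(\gamma)$ be the relative entropy of $\gamma$ with respect to $f\otimes f$.

**Lemma A.2.** Let $f$ be non-normal with mean $0$ and variance $1$. For $0<\beta<\infty$ and $\kappa$ as in (3.1),
$$\rho_+(\beta):=\sup\Big\{\int xy\,d\gamma:I(\gamma)\le\beta\Big\}>\kappa.$$

**Proof.** Suppose not. The function $\rho_+$ is concave and non-decreasing. It tends to $1$ at infinity, as one sees by making $x$ and $y$ conditionally independent given a fine finite partition. Since $\rho_+(\beta)<1$, it has a supporting line at $\beta$ with slope $1/t\in(0,\infty)$. So, for every coupling,
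$$t\int xy\,d\gamma-I(\gamma)\le t\kappa-\beta=t\kappa+\tfrac12\log(1-\kappa^2).\tag{A.2}$$

For a non-negative cost $c_0\in L^1(f\otimes f)$, the functional $\int c_0\,d\gamma+I(\gamma)$ has a unique minimizer. Its density is $\exp\{g_1(x)+g_2(y)-c_0(x,y)\}$ with $g_1,g_2\in L^1(f)$ (see Nutz and Wiesel, 2022). Take $c_0=t(x-y)^2/2$. By symmetry, the density can be written as $\exp\{txy-g(x)-g(y)\}$. For this coupling, the left side of (A.2) equals $2\int g\,df$.

We now use the positive definiteness of the kernel, as Feydy et al. (2019) do. Let $M_j=\int x^je^{-g}\,df$. Since the density integrates to one,
$$\sum_{j\ge0}t^jM_j^2/j!=1.$$
The expansion is justified by monotone convergence on the two quadrants where $xy\ge0$, and then by the Cauchy–Schwarz inequality on the other two.

By (A.2), Jensen's inequality and the Cauchy–Schwarz inequality,
$$(1-\kappa^2)^{-1/4}\le\exp\Big(\frac{t\kappa}2-\int g\,df\Big)\le\int e^{t\kappa x^2/2-g}\,df=\sum_j\frac{(t\kappa/2)^jM_{2j}}{j!}$$
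$$\le\Big\{\sum_j\frac{t^{2j}M_{2j}^2}{(2j)!}\Big\}^{1/2}\Big\{\sum_j\binom{2j}j\frac{\kappa^{2j}}{4^j}\Big\}^{1/2}\le(1-\kappa^2)^{-1/4}.$$
So equality holds throughout. Hence the odd moments $M_j$ vanish, and $M_{2j}$ is proportional to $(2j-1)!!\,(\kappa/t)^j$. That is, $e^{-g}f$ is a multiple of a centered normal law. Equality in Jensen's inequality shows that $g(x)-t\kappa x^2/2$ is constant. So $f$ is normal, a contradiction. ∎

**Proof of Theorem 3.4.** Let $f$ be the law of a coordinate, and put $\rho=\sup\{|\int xy\,d\gamma|:I(\gamma)\le\beta\}$. By Lemma A.2, $\rho>\kappa$.

*Upper bound.* Fix a small $\varepsilon>0$. By mixing with $f\otimes f$ and symmetrizing, we find an exchangeable $\gamma$ with $I(\gamma)<\beta'<\beta$ and $|\int xy\,d\gamma|>\rho-\varepsilon$. By the law of large numbers, $\gamma^{\otimes d}$ gives probability $1-o(1)$ to the set where its density is at most $e^{\beta'd}$ and $|x_1^\top x_2|/d>\rho-\varepsilon$.

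Restrict $(1-\varepsilon)\gamma^{\otimes d}$ to this set, and complete it to a coupling as in Lemma A.1. Attach independent variants and labels equal to $1$. This plan has capacity $e^{\beta'd}+1/\varepsilon=o(n)$. Theorem 2.1, followed by $\varepsilon\downarrow0$, gives $\limsup\mathcal C(\bar\Gamma_n)\le e^{-\rho^2}$.

*Lower bound.* We claim that $\bar\Gamma_n(|x_1^\top x_2|/d\ge\rho+\varepsilon)\to0$. Otherwise, along a subsequence, this event with a fixed sign of $x_1^\top x_2$ has probability at least $\delta>0$. Condition on it. Then $(x_1,x_2)$ has density at most $n/\delta$ with respect to $f^{\otimes2d}$, and each $x_j$ has density at most $1/\delta$ with respect to $f^{\otimes d}$.

Let $\gamma_d$ be the average over $j$ of the conditional laws of $(x_1^{(j)},x_2^{(j)})$. By superadditivity and convexity of relative entropy, its relative entropy to $f\otimes f$ is at most $d^{-1}\log(n/\delta)$. Its marginals have relative entropy to $f$ at most $d^{-1}\log(1/\delta)$. They are also dominated by $f/\delta$, so $xy$ is uniformly integrable. A weak limit point of $\gamma_d$ is therefore a coupling with $I\le\beta$ and $|\int xy|\ge\rho+\varepsilon$. This contradiction proves the claim.

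Next, $\|y_j\|^2/d\to1$ in probability. By (A.1) and the capacity bound, the edges that touch a variant and have absolute cosine above $\kappa+\varepsilon$ carry $\bar\Gamma_n$-mass $o(1)$. Hence
$$\mathcal C(\bar\Gamma_n)\ge e^{-\rho^2}+(e^{-\kappa^2}-e^{-\rho^2})\,\bar\Gamma_n(s_1s_2=0)-o(1).$$
Comparing the two bounds gives $\bar\Gamma_n(s_1s_2=0)\to0$. Now use (2.1). ∎

### A.3 Proofs of the results stated in Sections 4 and 5

**Lemma A.3.** For a label-blind path and samples with densities such that $E|m(X,X')|\to0$, the statistics can be represented as
$$Z_S=Z_S^0+\frac1{\sqrt n}\sum_im_i+o_P(1),\qquad Z_R=Z_R^0+\frac1{\sqrt n}\sum_{i<n}m_im_{i+1}+o_P(1).$$
Here $Z_S^0$ and $Z_R^0$ have their null laws and are independent of the $m_i$.

**Proof.** Condition on the unordered pairs and the path. By Lemma 2.1, we may couple each $e_i$, independently, with a fair sign $e_i^0$ so that $\Pr(e_i\ne e_i^0)=|m_i|/2$. The differences $e_i-e_i^0$ are independent with means $m_i$. The differences $e_ie_{i+1}-e_i^0e_{i+1}^0$ are $1$-dependent with means $m_im_{i+1}$. Each of the two sums has variance at most $12\sum_i|m_i|$. This is $o_P(n)$, because $|m|$ is symmetric in its arguments. ∎

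**Proof of Theorem 4.1.** (a) Let $D=\sqrt{p_n}-\sqrt{p_{0n}}$, and let $\nu$ be the symmetric measure from the proof of Lemma 2.1. Then
$$Em^2(X,X')=\frac12\int\frac{\{p_n(x)-p_n(x')\}^2}{p_n(x)+p_n(x')}\,d\nu\le\int\{D(x)-D(x')\}^2\,d\nu\le2\int D^2.$$
The first inequality uses $p_{0n}(x)=p_{0n}(x')$. The second holds because $\int D(x)D(x')\,d\nu$ is the integral of the squared spherical mean of $D$.

Hence $|\sum_im_im_{i+1}|\le\sum_im_i^2=o_P(\sqrt n)$, and Lemma A.3 applies. Under (4.1), we have $\int D^2\le\varepsilon_n^2\|h\|_2^2$.

(b) Under (4.1),
$$m(y,y')=\frac{\varepsilon_n\{h(y)-h(y')\}}{2+\varepsilon_n\{h(y)+h(y')\}},\qquad|m(y,y')|\le\frac{\varepsilon_n|h(y)-h(y')|}{2(1-\varepsilon_n)}.\tag{A.3}$$
Since $h\in L^2(P_0)$, the variable $|h(X)-h(X')|$ is integrable under both $P_0$ and $Q$. So it is uniformly integrable under $P_n$, and
$$\frac1{\sqrt n}\sum_i|m_i|\le\frac\delta2E_0|h(X)-h(X')|+o_P(1).$$
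For two i.i.d. variables with quantile function $q$ and standard deviation $\varsigma$, the mean absolute difference is $2\int_0^1q(u)(2u-1)\,du\le2\varsigma/\sqrt3$ (Plackett, 1947). Apply this given $\|X\|$, and then use Jensen's inequality. This gives $E_0|h(X)-h(X')|\le2\|h^\circ\|_2/\sqrt3$. Now use Lemma A.3.

(c) Let $O$ be a Haar distributed orthogonal matrix. By invariance, the power equals the rejection probability under the density $\mathcal L=E_O\prod_i\{1+\varepsilon_nh(Ox_i)\}$ with respect to $P_0^{\otimes n}$. The size equals that under $\mathcal L'=\prod_i\{1+\varepsilon_n\bar h(x_i)\}$.

Put $a=1+\varepsilon_n^2\|\bar h\|_2^2$ and $K(O)=E_0\{h^\circ(X)h^\circ(OX)\}$. Then $E_OK=0$ and $|K|\le\|h^\circ\|_2^2$. By Taylor's formula,
$$E_0(\mathcal L-\mathcal L')^2=E_O\{a+\varepsilon_n^2K(O)\}^n-a^n\le\tfrac12\delta^4\|h\|_2^4\exp(\delta^2\|h\|_2^2).$$
The Cauchy–Schwarz inequality completes the proof. ∎

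**Proof of Theorem 5.1.** (a) Let $B$ be the Borel set of points $x$ with $\sigma_{\|x\|}\{\varphi=\varphi(x)\}>0$. On each sphere, $B$ is a countable union of level sets. By Lebesgue's density theorem and Fubini's theorem, almost every $x\in B$ is a density point, within its sphere, of its own level set.

Suppose that $\varphi(X)=\varphi(X')$ with positive probability. On this event, both points lie in $B$ almost surely. So an optimal plan has $y_1\in B$ with positive probability. The laws of $y_1$ and $y_2$ are absolutely continuous. By Theorem 2.2(b), we can therefore find points $y_1,y_2$ such that

- $y_1$ is a density point of its level set and has no zero coordinate;
- $|y_2^{(1)}|\ne|y_2^{(2)}|$;
- $\tilde\theta(y_1,y_2)=\varphi(y_1)+\varphi(y_2)$.

On that level set, $\tilde\theta(x,y_2)\ge\varphi(x)+\varphi(y_2)=\tilde\theta(y_1,y_2)$. Since $y_1$ is a density point, the gradient of $\tilde\theta(\cdot,y_2)$ along the sphere vanishes at $y_1$. So the vector with coordinates $y_1^{(j)}(y_2^{(j)})^2$ is parallel to $y_1$. This forces all the $|y_2^{(j)}|$ to be equal, a contradiction.

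(b) Put $\chi(x,x')=I\{\varphi(x)<\varphi(x')\}$. By Theorem 2.2(b), $s_1=\chi(x_1,x_1')$ under every optimal plan. Choose a continuous function $\chi_\varepsilon$ with values in $[0,1]$ and $\int|\chi-\chi_\varepsilon|\,d\Lambda<\varepsilon$. Then
$$\frac1n\sum_i|S_i-\chi(W_i)|\le\int|s_1-\chi_\varepsilon(x_1,x_1')|\,d\Gamma_n+\frac1n\sum_i|\chi-\chi_\varepsilon|(W_i).$$
Almost surely, each term has upper limit at most $\varepsilon$. This follows from Theorem 2.2(a) for the first term, and from convergence in total variation for the second.

(c) By (b), (A.3) and uniform integrability, we may replace the actual selections by those made by $\varphi$. This changes $n^{-1/2}\sum_im_i$ by $o_P(1)$. The law of large numbers and the exchangeability of $(X,X')$ under $P_0$ then give, in probability,
$$\frac1{\sqrt n}\sum_im_i\to\frac\delta2E_0\big[\{h(X)-h(X')\}\,\mathrm{sgn}\{\varphi(X')-\varphi(X)\}\big]=\delta\mu.$$
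Now apply Lemma A.3. Given $\|X\|$, the variable $t(X)$ is uniform on $[0,1]$. So $2t-1$ is orthogonal to $\bar h$ and has variance $1/3$, which gives the efficiency. ∎

**Proof of Theorem 5.2.** Consider the plan that couples each pair with itself and selects $X^*$. Its cost is $2E\psi(X^*)$, which is a lower bound for every plan. So $\psi$ is a potential. It separates the pairs, because $X'$ is uniform on its sphere given $X$. By Theorem 2.2(b), every optimal plan has $y_1=y_2$, and this point has the law of $X^*$.

*Step 1: a law of large numbers along the path.* Let $P_n\to P$ in total variation. Let $\chi$ be a Borel function of a pair with $|\chi|\le1$, and put $\bar\chi(X^*)=E\{\chi(W)\mid X^*\}$ under $P$. We claim that, almost surely,
$$\frac1n\sum_{i<n}\chi(W_{\pi_i})\chi(W_{\pi_{i+1}})\to E\bar\chi^2(X^*).\tag{A.4}$$
The difficulty is that the order $\pi$ also depends on the discarded points. We remove this dependence by a union bound.

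Couple the $W_i$, independently, with pairs $\tilde W_i\sim\Lambda$ so that $\Pr(W_i\ne\tilde W_i)\to0$. Fix a set $J$ of at most $\eta n$ indices and labels $(s_i)_{i\in J}$. Consider the lexicographically first optimal order of the points $y(W_i,s_i)$, $i\in J$, and $\tilde X_i^*$, $i\notin J$.

Given these points, the order is fixed. The variables $\chi(\tilde W_i)$, $i\notin J$, are then independent with means $\bar\chi(\tilde X_i^*)$. Sum
$$\chi(\tilde W_i)\chi(\tilde W_j)-\bar\chi(\tilde X_i^*)\bar\chi(\tilde X_j^*)$$
over the edges $(i,j)$ that avoid $J$. By the bounded differences inequality, this sum exceeds $\varepsilon n$ in absolute value with probability at most $2e^{-\varepsilon^2n/8}$.

There are at most $(2e/\eta)^{\eta n}$ choices of $J$ and its labels. So, if $\eta$ is small enough, almost surely for large $n$ the bound $\varepsilon n$ holds for all of them at once. By Theorem 5.1(b), the actual path arises from one such choice with $|J|=o(n)$. Hence we may replace each $\chi(W_i)$ in (A.4) by $\bar\chi(\tilde X_i^*)$.

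Finally, approximate $\bar\chi$, in $L^1$ of the law of $X^*$, by a bounded continuous function. For continuous functions, the limit follows from Theorem 2.2(a) and the form of the optimal plans. This proves (A.4).

*Step 2: proof of (a).* Apply (A.4) with $\chi=e^*$. Together with Theorem 5.1(b), this gives the stated limit. If $P$ is spherical, exchangeability gives $E(e^*\mid X^*)=0$.

Conversely, suppose that $E(e^*\mid X^*)=0$. Let $P'$ be the law of $X'$, and put
$$t(x)=\sigma_{\|x\|}\{\psi>\psi(x)\},\qquad G_r(u)=\Pr\{t(X)\le u\mid\|X\|=r\}.$$
The variable $t(X')$ is uniform on $[0,1]$ and independent of $X$. Almost surely, $e^*=1$ exactly when $t(X)>t(X')$. By assumption, the laws of $X^*$ on $\{e^*=1\}$ and on $\{e^*=-1\}$ agree. That is,
$$t(x)\,P(dx)=G_{\|x\|}(t(x))\,P'(dx).\tag{A.5}$$
Condition on the norm and take images under $t$. For almost every $r$, we get $u\,dG_r(u)=G_r(u)\,du$. So $G_r$ is locally absolutely continuous on $(0,1]$, and $G_r(u)/u$ is constant there. Since $G_r(1)=1$, we have $G_r(u)=u$. Thus $t>0$ almost surely under both $P$ and $P'$, and (A.5) gives $P=P'$.

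*Step 3: proof of (b).* By (A.3), uniformly in $i$,
$$m_i=\tfrac12\varepsilon_n\{h(Y_i)-h(Y_i')\}+O(\varepsilon_n^2).$$
Apply Theorem 5.1(b), and then (A.4) with $P=P_0$ and $\chi$ a multiple of $h(X^*)-h(X^{**})$. This gives $n^{-1/2}\sum_im_im_{i+1}\to\delta^2\Delta$. Lemma A.3 now yields the normal limit.

If $\Delta=0$, then for $P_0$-almost every $x$,
$$t(x)\{1+h(x)\}=\int_{\{t\le t(x)\}}(1+h)\,d\sigma_{\|x\|}.$$
After multiplication by $P_0(dx)$, this is (A.5) for $Q$. By Step 2, $Q$ would be spherical. Hence $\Delta>0$. ∎
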